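# Error-minimizing neural codes obey an exact bias law and, barring gross errors, a universal power law

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-law efficient codes, and the associated law relating perceptual bias to discriminability, have been derived from Fisher information for smooth codes with weak noise. Here we study observers that minimize their actual error using a fixed repertoire of neural states, with arbitrary noise and no restriction on the encoder. The prior is smooth and positive on a compact convex set.

For squared error, we show that bias equals minus one half the gradient of mean squared error at every noise level. For scalar stimuli this gives an exact bias-discriminability equation wherever the mean percept is smooth and increasing, and it confines repulsive biases there to stretches of at most $\pi$ discrimination thresholds.

Our main theorem concerns $L_s$ error in $d$ dimensions. If gross errors carry a vanishing share of the loss, then at high resolution every near-optimal observer has, after local averaging, isotropic errors whose squared scale is proportional to $p(x)^{-2/(d+s)}$, whatever the noise model. We then prove that gross errors are negligible in fixed populations with bounded tuning and Gaussian noise, or with spike-pattern probabilities bounded below. This holds as integration time grows outside a set of logarithmic density zero. For scalar stimuli and Gaussian neurons limited only in their individual ranges, no times need be excluded.

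## 1 Introduction

Perceptual errors have a systematic part and a random part, and the two appear to be linked. The systematic part is the bias $b(x)=\mathbb E[\hat x\mid x]-x$ of the percept $\hat x$ of a stimulus $x$. The random part sets the discrimination threshold $D(x)$. Wei and Stocker [2] collected evidence from many tasks that

$$b(x)\propto \frac{d}{dx}D(x)^2. \tag{1}$$

They explained this law with a Bayesian observer whose code maximizes information. Morais and Pillow [1] showed that it follows whenever Fisher information is a power of the prior, $J(x)\propto p(x)^q$. They suggested that it might reflect a principle shared by otherwise very different neural populations.

Their analysis leaves three questions open:

1. What replaces (1) when noise is not small?
2. What fixes the exponent $q$, which in their framework depends on a freely chosen resource constraint?
3. Is the power law a property of good codes, or only of the Fisher approximation?

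The last question matters because the two can differ greatly. Rapidly oscillating tuning curves, for example, can have enormous Fisher information and still support only poor estimates [7].

We address all three for observers that minimize estimation error. Our starting point is that the stimuli can be *relabeled* in any code without changing its neural states or its noise. An optimal code cannot be improved by relabeling, and this fact determines much of its behavior.

We first describe the model and earlier work (Section 2). We then derive exact laws at arbitrary noise (Section 3), prove that the power law does not depend on the noise model when gross errors are negligible (Section 4), and verify that condition for two broad families of populations (Section 5).

## 2 The observer model and power-law efficient codes

A stimulus $x$ is drawn from a density $p$ on a compact convex set $\Omega\subset\mathbb R^d$ with nonempty interior $\Omega^\circ$. Throughout, $p$ is positive and continuously differentiable on $\Omega$.

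A *substrate* is a set $Z$ of neural states together with a response distribution $P(dy\mid z)$ for each state. A state could be a vector of mean firing rates, but we assume no structure beyond measurability. An *observer* consists of an encoder $f:\Omega\to Z$ and a decoder $g$ with values in $\Omega$:

$$y\sim P(\cdot\mid f(x)),\qquad \hat x=g(y),\qquad e=\hat x-x.$$

Both maps may be arbitrary measurable functions, and states carry no individual costs. For a loss exponent $s>0$, write

$$r(x)=\mathbb E\big[|e|^s\mid x\big],\qquad R=\mathbb E|e|^s,\qquad R^*=\inf_{f,g}R. \tag{2}$$

Randomizing the observer cannot lower $R^*$, since a favorable value of the random seed can be fixed. Percepts outside $\Omega$ cannot lower it either, since they can be projected onto $\Omega$.

Morais and Pillow work with a surrogate for (2). They minimize $\int pJ^{-\alpha}$, with $\alpha=s/2$, subject to a bound on $\int J^\beta$. The solution is

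$$J\propto p^q,\qquad q=\frac1{\alpha+\beta},$$

and it spreads the resource $J^\beta$ according to the *escort distribution*

$$p_\gamma(x)=\frac{p(x)^\gamma}{\int p^\gamma},\qquad \gamma=\frac{\beta}{\alpha+\beta}. \tag{3}$$

Wang, Stocker and Lee [4] obtained $q=2/(1+s)$ for smooth monotone tuning curves. Prat-Carrabin and Woodford [5] and Hahn and Wei [6] later derived the small-noise bias of regular scalar codes. For a power-law code decoded by the posterior mean, their formulas give the constant $1-1/q$ in (1).

A parallel theory exists for noiseless substrates with finitely many states. There the exponent $d/(d+s)$ is due to Zador [9], the distribution of error over stimulus space was studied by Bucklew [10], and Zamir and Feder [11] showed that optimal lattice quantizers have isotropic error. We borrow the ideas of cutting, rescaling and shearing a code from that literature. For additive noise, Akyol et al. [12] give first-order optimality conditions, and Floor and Ramstad [13] analyze weak-noise distortion. The new content of our Theorem 2 is that the exponent and the isotropy hold without a model of either the noise or the code.

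## 3 An exact relationship between bias and discriminability

In this section $s=2$. Call an observer *stationary* if neither its encoder nor its decoder can be improved while the other is held fixed. Every optimal observer is stationary.

For scalar stimuli, let $m=x+b$ be the mean percept and $v=r-b^2$ its variance. Following [8], define the threshold $D$ and the position $u$ measured in thresholds by

$$D(x)=\frac{\sqrt{v(x)}}{m'(x)},\qquad u(x)=\int^x\frac{dx'}{D(x')}.$$

**Theorem 1** (Exact laws). *Consider a stationary observer for squared error, with $R>0$, on any substrate. Then $r$ agrees almost everywhere with a Lipschitz function, with which we identify it.*

*(a) In every dimension,*

$$b(x)=-\tfrac12\nabla r(x)\quad\text{for almost every }x. \tag{4}$$

*(b) Let $d=1$. On any open interval where $m$ is $C^2$, $m'>0$ and $v>0$,*

$$b+\frac{d^2b}{du^2}=-\frac12\,\frac{d}{dx}D^2. \tag{5}$$

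*If also $b\ne0$ and $b\cdot(D^2)'\ge0$ throughout the interval, then its length in thresholds, $\int dx/D$, is at most $\pi$.*

*(c) Let $\Omega=[x_0,x_1]$, and set $\tau(x)=p(x)^{-1}\int_{x_0}^xpb$ and $\rho=(r+2\tau)/3$. Then $\tau\ge0$, $\rho>0$, $\mathbb E\rho=R$, and almost everywhere*

$$(\log\rho)'=-q(x)\,(\log p)',\qquad q(x)=\frac{2\tau}{r+2\tau}\in[0,1]. \tag{6}$$

*The average exponent $\mathbb E[q\rho]/\mathbb E\rho$ equals $2/3$. If the prior is flat, then $r\le3R$, with equality at both endpoints.*

Part (a) is an application of the envelope theorem [14], and the other parts build on it (see Supplementary Materials for all proofs).

Equation (5) is the law (1) with one additional term. It contains no prior, no noise parameter and no free constant. The additional term is negligible when bias varies slowly on the scale of a threshold.

Repulsive or "anti-Bayesian" biases [3] point toward stimuli that are harder to discriminate. Part (b) shows that, where its percepts vary smoothly, an observer minimizing squared error can sustain such a bias for only about three thresholds.

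Part (c) is a power law at finite noise. The function $\tau$ redistributes each squared error uniformly over the interval between stimulus and percept, so $\rho$ is a smoothed error profile. It cannot increase in a direction in which the prior increases.

**Example.** Let $x$ be uniform on $[-1,1]$. A neuron emits $\pm1$ in each of two independent time bins, with mean $z\in[-1,1]$. Put $a=2-\sqrt3$. The encoder $z=x/a$, clipped to $[-1,1]$, and the decoder $\hat x=a(y_1+y_2)$ form a stationary observer. For $|x|<a$ we find $b=x$ and $D^2=(a^2-x^2)/2$, so both sides of (5) equal $x/2$. Dropping the additional term would give a bias too small by a factor of two. Also $R=7-4\sqrt3$ and $r(\pm1)=21-12\sqrt3=3R$.

## 4 Power-law efficient coding for arbitrary noise

Now let $s>0$ be arbitrary, and consider any sequence of substrates with $0<R_k^*\to0$. They need not be related to one another. A sequence of observers is *near-optimal* if $R_k/R_k^*\to1$.

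The share of the loss due to errors larger than $\delta$ is

$$G(\delta)=\frac{\mathbb E\big[|e|^s\,\mathbf 1\{|e|>\delta\}\big]}{R}. \tag{7}$$

We say that *gross errors are negligible* if $G_k(\delta)\to0$ for every fixed $\delta>0$. This concerns only errors of fixed size. It places no condition on the shape of the error distribution at scales that shrink with $k$. Below, expressions such as $|e|^{s-2}ee^\top$ are taken to be zero at $e=0$.

**Theorem 2** (Universal power law). *Let $d\ge1$, $s>0$ and $\gamma=d/(d+s)$. Consider near-optimal observers with negligible gross errors on any sequence of substrates with $0<R_k^*\to0$. For every continuous function $\varphi$ on $\Omega$,*

$$\frac1{R_k}\,\mathbb E\big[\varphi(x)\,|e|^{s-2}ee^\top\big]\;\longrightarrow\;\frac{I_d}{d}\int\varphi\,p_\gamma\,dx. \tag{8}$$

*If $s>1$ and each decoder is the Bayes decoder for this loss, then for every $C^1$ vector field $\xi$ with compact support in $\Omega^\circ$,*

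$$\frac1{R_k}\,\mathbb E\big[\xi(x)\cdot|e|^{s-2}e\big]\;\longrightarrow\;\frac1d\int\xi\cdot\nabla p_\gamma\,dx. \tag{9}$$

Equation (8) says that the loss is shared equally among directions and is distributed over stimuli according to the escort distribution. The locally averaged loss is therefore $\bar r=R\,p_\gamma/p$. The corresponding precision $\bar r^{-2/s}$ is proportional to $p^q$, with

$$q=\frac{2}{d+s}. \tag{10}$$

This is the power-law efficient code with $\beta=d/2$. When the resource is a repertoire of states, the constraint exponent is thus fixed by the dimension, and $q$ identifies the loss.

For squared error, let $\bar D^2=\bar r/d$ be the locally averaged squared error per coordinate. For smooth codes with weak noise this is the squared threshold to leading order. Equation (9) then reads, in the same averaged sense,

$$b=-\frac d2\,\nabla\bar D^2=\frac{d}{d+2}\,\bar D^2\,\nabla\log p. \tag{11}$$

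So the law (1) holds in every dimension, and the averaged bias points up the gradient of the prior.

Both qualifications in the theorem are needed. Averaging is needed because an optimal noiseless code is a staircase, with a sawtooth bias. To see the role of gross errors, take $s=2$, a flat prior on $[-1,1]$, and $k$ noiseless states whose response is erased with probability $k^{-2}$. The optimal observer quantizes uniformly and reports $0$ after an erasure. Its averaged error is asymptotic to $(\frac13+x^2)/k^2$, which is not a power of the prior.

### 4.1 Other exponents and anti-Bayesian biases

All positive exponents, and both signs of the constant in (1), appear if error is measured on a perceptual scale adapted to the prior.

**Corollary.** *Let $d=1$ and $q>0$. Use the loss $(h(\hat x)-h(x))^2$, where $h'=p^{(3q-2)/4}$. Assume the hypotheses of Theorem 2 for this loss, with Bayes decoders. Then, in the averaged sense of (8) and (9), the mean squared error $\bar D^2$ and the bias on the original scale satisfy*

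$$\bar D^2\propto p^{-q},\qquad b=\Big(\frac58-\frac{3}{4q}\Big)\frac{d}{dx}\bar D^2. \tag{12}$$

The bias is repulsive exactly when $q>6/5$. At $q=2$, the scale $h$ is the cumulative prior and the constant is $1/4$. This is the value found for the posterior median in the Gaussian model of Wei and Stocker [1, eq. 32].

## 5 Gross errors in neural populations

It remains to ask whether near-optimal codes avoid gross errors. An unrestricted encoder can gain local precision by folding its tuning curves, at the risk of confusing distant stimuli. One might therefore expect the best compromise to leave a fixed share of the loss to such confusions.

We consider two families of substrates, indexed by an integration time $T\ge1$.

- **Gaussian populations.** The state set $Z$ is any infinite bounded subset of $\mathbb R^n$, and $y\sim\mathcal N(z,I_n/T)$.
- **Spiking populations.** Let $\mathcal A$ be a finite set of spike patterns, such as $\{0,1\}^n$. The state set $Z$ is any infinite set of distributions on $\mathcal A$ that give every pattern probability at least some $\lambda_0>0$. The response consists of $\lfloor T\rfloor$ independent patterns drawn from $z$. Correlations between neurons are otherwise arbitrary and may depend on the state.

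A set $\mathcal E\subset[1,\infty)$ has *logarithmic density zero* if $\int_{\mathcal E\cap[1,T]}dT'/T'=o(\log T)$.

**Theorem 3** (Gross errors are negligible). *Fix $d$, $s$, $p$ and a population of either type. Then $0<R^*(T)\to0$. There is a set $\mathcal E$ of logarithmic density zero such that all near-optimal observers have negligible gross errors as $T\to\infty$ outside $\mathcal E$. The conclusions of Theorem 2 therefore apply to them.*

*The set $\mathcal E$ can be taken empty if*

$$\lim_{\eta\downarrow0}\;\liminf_{T\to\infty}\frac{R^*((1+\eta)T)}{R^*(T)}=1. \tag{13}$$

*Condition (13) holds for scalar stimuli and Gaussian populations with $Z=[0,1]^n$, for every $n$ and $s$.*

The proof uses a slightly longer integration time to manufacture three imperfectly correlated copies of the response. A vote among them corrects almost all gross errors and does not enlarge the others. If gross errors carried a fixed share of the loss, an arbitrarily small relative increase in $T$ would reduce $R^*$ by a fixed factor. Since $R^*$ decays at most polynomially, this can happen only rarely.

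## 6 Discussion

For error-minimizing observers with negligible gross errors, the power law and the bias-discriminability law follow from optimality under relabeling. The noise sets the overall size of the error, but it has no effect on the limiting profile. In this setting, that establishes the independence from neural detail suggested in [1].

Theorem 1 also gives tests that require no fitted model. For an observer minimizing squared error, the bias curve determines the mean squared error up to an additive constant. Under a flat scalar prior, the error at the edge of the range is three times its average. A smooth repulsive bias extending beyond $\pi$ thresholds excludes such an observer on every substrate, although it remains compatible with error measured on another scale, as in (12).

Several cases lie outside our results. We do not treat metabolic costs that vary between states, circular or unbounded stimulus spaces, or mutual information itself, which corresponds only formally to $s\to0$. Theorem 3 keeps the population fixed, so it does not cover a growing number of neurons. We have not determined whether its exceptional set can be removed in general.

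# Supplementary Materials

## S1 Derivation of the exact laws (Theorem 1)

**Part (a).** Fix the decoder and define

$$\ell(x,z)=\int|g(y)-x|^2\,P(dy\mid z),\qquad V(x)=\inf_{z\in Z}\ell(x,z).$$

The functions $\ell(\cdot,z)$ share the Lipschitz constant $2\operatorname{diam}\Omega$, so $V$ is Lipschitz. Since $C(\Omega)$ is separable, a countable set of states gives the same infimum at every $x$.

Suppose $r(x)=\ell(x,f(x))$ exceeded $V(x)$ on a set of positive measure. Then one of these countably many states would beat $f(x)$ on a set of positive measure, and using it there would lower $R$. Stationarity therefore gives $r=V$ almost everywhere.

By Rademacher's theorem, almost every $x$ is an interior point at which $V$ is differentiable and $\ell(x,f(x))=V(x)$. The nonnegative function $\ell(\cdot,f(x))-V$ vanishes at such a point, so its gradient vanishes there too. Hence $\nabla V(x)=2(x-\mathbb E[\hat x\mid x])=-2b(x)$.

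**Part (b).** By (4), $r$ is $C^3$ on the interval, and

$$v'=r'-2bb'=-2b\,m'.$$

Since $d/du=D\,d/dx$,

$$\frac{dm}{du}=\sqrt v,\qquad \frac{d^2m}{du^2}=\frac{v'}{2m'}=-b,\qquad \frac{d^2x}{du^2}=DD'.$$

Substituting into $b=m-x$ gives (5).

For the length bound, note that $b$ has constant sign. By (5) and the sign assumption, $|b|+d^2|b|/du^2\le0$. If the interval were longer than $\pi$, it would contain a closed subinterval that we can parametrize by $u\in[0,\pi]$. Integrating by parts twice would then give the contradiction

$$0\ge\int_0^\pi\Big(|b|+\frac{d^2|b|}{du^2}\Big)\sin u\,du=|b|_{u=0}+|b|_{u=\pi}>0.$$

**Part (c).** A stationary decoder is the posterior mean, so $\mathbb E[e\mid y]=0$. For every $t\in\Omega$,

$$p(t)\tau(t)=\mathbb E\big[e\,(\mathbf 1\{x\le t\}-\mathbf 1\{\hat x\le t\})\big]
=\mathbb E\big[|e|\,\mathbf 1\{\min(x,\hat x)\le t<\max(x,\hat x)\}\big].$$

Thus $\tau\ge0$, and integrating over $t$ gives $\mathbb E\tau=R$. Hence $\mathbb E\rho=R$. Also $\tau$ vanishes at both endpoints, because $\mathbb Ee=0$.

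The function $\tau$ is Lipschitz, with $\tau'=b-\tau p'/p$ almost everywhere. Combining this with $r'=-2b$ gives

$$\rho'=-\tfrac23\,\tau\,p'/p.$$

In particular $|\rho'|\le\rho\max|p'/p|$. By Grönwall's inequality, $\rho$ is either identically zero or everywhere positive, and $R>0$ excludes the first case. This proves (6), and $\mathbb E[q\rho]=\frac23\mathbb E\tau=\frac23R$.

For a flat prior, $\rho\equiv R$. Then $r=3R-2\tau$, which gives the last claim. ∎

## S2 Derivation of the universal power law (Theorem 2)

### S2.1 Relabeling the stimuli

**Lemma 1.** *Let $\Phi:\Omega\to\Omega$ and $\Psi:\Omega\to\mathbb R^d$ be measurable, with $\Psi\circ\Phi=\mathrm{id}$. Suppose that for $x\sim p$ the variable $\Phi(x)$ has a density bounded by $w\,p$. Then every observer satisfies*

$$R^*\le\mathbb E\big[w(x)\,|\Psi(\hat x)-\Psi(x)|^s\big]. \tag{14}$$

*Proof.* Use the encoder $f\circ\Phi$ and the decoder $\Psi\circ g$ on the same substrate. Writing $x'=\Phi(x)$, the error is $\Psi(g(y))-\Psi(x')$ with $y\sim P(\cdot\mid f(x'))$. Now bound the density of $x'$ by $w\,p$. ∎

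Define probability measures $\mu_k$ on the compact space $\Omega\times S^{d-1}$ by

$$\int\chi(x,\theta)\,d\mu_k=\frac1{R_k}\,\mathbb E\big[|e|^s\chi(x,e/|e|)\big].$$

Pass to any subsequence along which $\mu_k$ converges weakly, to $\mu$ say, and let $\bar\mu$ be the marginal of $\mu$ on $\Omega$. We apply three kinds of relabeling, each fixed before $k\to\infty$.

### S2.2 Contraction: no loss concentrates on the boundary

Let $\Phi$ contract $\Omega$ by the factor $1-\eta$ about an interior point, and let $\Psi$ be its affine inverse. The set $\Phi(\Omega)$ is a compact subset of $\Omega^\circ$, and we may take $w=(1+O(\eta))\mathbf 1_{\Phi(\Omega)}$. Divide (14) by $R_k$ and let $k\to\infty$. Since $\Phi(\Omega)$ is closed,

$$1\le(1+O(\eta))\,\bar\mu(\Phi(\Omega))\le(1+O(\eta))\,\bar\mu(\Omega^\circ).$$

Hence $\bar\mu(\Omega^\circ)=1$.

### S2.3 Cutting and shearing: errors are isotropic

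Fix a cube $Q\subset\Omega^\circ$ with $\bar\mu(\partial Q)=0$, a matrix $A$ with $\det A=1$, and $\eta\in(0,1)$. Put $\omega=\max_Qp/\min_Qp$.

Partition $Q$ into $N^d$ translates of a small cube $c$. Tile $\mathbb R^d$ by translates of the parallelepiped $(1-\eta/2)A^{-1}c$. The number of tiles lying inside $Q$ is

$$(1-\eta/2)^{-d}N^d\,(1-O(1/N)),$$

which exceeds $N^d$ for large $N$. Choose $N^d$ of these tiles and shrink each about its center to a translate of $(1-\eta)A^{-1}c$. For some $\delta>0$, the $2\delta$-neighborhoods of the resulting pieces are disjoint and contained in $Q$.

Let $\Phi$ map each small cube onto its own piece, affinely and with linear part $(1-\eta)A^{-1}$. Let $\Phi$ be the identity outside $Q$. On the $\delta$-neighborhood of each piece, let $\Psi$ be the corresponding affine inverse, and let $\Psi$ be the identity elsewhere.

Lemma 1 applies with $w=\omega(1-\eta)^{-d}$ on the pieces, $w=0$ on the rest of $Q$, and $w=1$ outside $Q$. Whenever $w(x)>0$ and $|e|<\delta$,

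$$\Psi(\hat x)-\Psi(x)=\begin{cases}Ae/(1-\eta),&x\in Q,\\ e,&x\notin Q.\end{cases}$$

Because $w$ and $\Psi$ are bounded, the event $|e|\ge\delta$ contributes at most a constant times its probability to (14). That probability is at most $\delta^{-s}R_kG_k(\delta/2)=o(R_k)$. Dividing by $R_k$ and letting $k\to\infty$ gives

$$1\le\bar\mu(\Omega\setminus Q)+\omega(1-\eta)^{-d-s}\int_{Q\times S^{d-1}}|A\theta|^s\,d\mu.$$

Letting $\eta\to0$, we obtain

$$\bar\mu(Q)\le\omega\int_{Q\times S^{d-1}}|A\theta|^s\,d\mu.$$

Now let $\varphi\ge0$ be continuous with compact support in $\Omega^\circ$. Approximate it by step functions on ever finer grids, translated so that their faces have $\bar\mu$-measure zero. On these grids $\omega\to1$ uniformly, so

$$\int\varphi\,d\bar\mu\le\int\varphi(x)\,|A\theta|^s\,d\mu\qquad\text{whenever }\det A=1.$$

Take $A=\exp(tH)$ with $H$ symmetric and traceless. The right side is smooth in $t$, and equality holds at $t=0$. Its derivative there, $s\int\varphi\,\theta^\top H\theta\,d\mu$, must vanish. Since $H$ is arbitrary,

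$$\int\varphi(x)\,\theta\theta^\top d\mu=\frac{I_d}{d}\int\varphi\,d\bar\mu. \tag{15}$$

By linearity and $\bar\mu(\partial\Omega)=0$, this extends to every continuous $\varphi$ on $\Omega$.

### S2.4 Smooth warping: the profile is the escort distribution

Let $\xi$ be a $C^1$ vector field with compact support in $\Omega^\circ$. For small $|t|$, the map $\Psi_t(x)=x+t\xi(x)$ is a diffeomorphism of $\Omega$. Apply Lemma 1 with $\Phi=\Psi_t^{-1}$ and

$$w_t(x)=\frac{p(\Psi_t(x))}{p(x)}\det\nabla\Psi_t(x).$$

The difference

$$\frac{|\Psi_t(\hat x)-\Psi_t(x)|^s}{|e|^s}-\Big|\nabla\Psi_t(x)\frac e{|e|}\Big|^s$$

is bounded, and it tends to zero uniformly as $|e|\to0$. Since gross errors are negligible, (14) gives in the limit

$$1\le\int w_t(x)\,|\theta+t\nabla\xi(x)\theta|^s\,d\mu.$$

Equality holds at $t=0$, so the derivative there vanishes:

$$\int\big(\operatorname{div}\xi+\xi\cdot\nabla\log p+s\,\theta^\top\nabla\xi\,\theta\big)\,d\mu=0.$$

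Using (15) and $1+s/d=1/\gamma$, this becomes

$$\int\big(\operatorname{div}\xi+\gamma\,\xi\cdot\nabla\log p\big)\,d\bar\mu=0.$$

Substitute $\xi=p^{-\gamma}\zeta$, with $\zeta$ smooth and compactly supported in $\Omega^\circ$. The integrand reduces to $p^{-\gamma}\operatorname{div}\zeta$. Thus the measure $p^{-\gamma}\bar\mu$ has zero distributional gradient on the connected set $\Omega^\circ$, and so it is a constant multiple of Lebesgue measure. By Section S2.2, $\bar\mu=p_\gamma\,dx$.

Together with (15), this identifies the limit in (8) along every convergent subsequence. Hence (8) holds along the whole sequence.

### S2.5 The bias

Let $s>1$. The Bayes decoder minimizes the differentiable function $a\mapsto\mathbb E[|a-x|^s\mid y]$ over $\Omega$, and by projection also over $\mathbb R^d$. Hence $\mathbb E[|e|^{s-2}e\mid y]=0$, and

$$\mathbb E\big[\xi(x)\cdot|e|^{s-2}e\big]=-\mathbb E\big[(\xi(\hat x)-\xi(x))\cdot|e|^{s-2}e\big].$$

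As in Section S2.4, replacing $\xi(\hat x)-\xi(x)$ by $\nabla\xi(x)e$ changes the right side by $o(R_k)$. By (8), the right side divided by $R_k$ converges to $-\frac1d\int p_\gamma\operatorname{div}\xi$. Integration by parts gives (9). ∎

### S2.6 Proof of the corollary

Put $\lambda=(3q-2)/4$, so that $h'=p^\lambda$. The variable $\tilde x=h(x)$ has the positive $C^1$ density $p(x)^{1-\lambda}$, and the loss is the squared error in $\tilde x$. Theorem 2 gives the averaged profiles

$$\tilde r\propto p^{-2(1-\lambda)/3},\qquad \tilde b=\frac{1-\lambda}{3}\,\frac{\tilde r}{h'}\,(\log p)'.$$

With $\tilde e=h(\hat x)-h(x)$, Taylor's theorem gives, uniformly in $x$,

$$e=\frac{\tilde e}{h'}-\frac{h''}{2h'^3}\,\tilde e^2+o(\tilde e^2).$$

The remainder contributes $o(R_k)$ because gross errors are negligible. The factor $1/h'$ is $C^1$ and the factor $h''/h'^3$ is continuous, so they can be absorbed into the test functions in (9) and (8). Therefore

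$$\bar D^2=\frac{\tilde r}{h'^2}\propto p^{-(2+4\lambda)/3}=p^{-q},\qquad
b=\Big(\frac{1-\lambda}3-\frac\lambda2\Big)\bar D^2(\log p)'.$$

Since $(\bar D^2)'=-q\bar D^2(\log p)'$, the constant in (12) is $(5\lambda-2)/(6q)=5/8-3/(4q)$. ∎

## S3 Elimination of gross errors (Theorem 3)

Constants $C,c>0$ may depend on $\Omega$, $p$, $s$ and the population.

### S3.1 The optimal loss decays at most polynomially

The function $R^*(T)$ is nonincreasing, since a decoder can add noise or discard time bins. It tends to zero, since any finite number of distinct states can be told apart with probability tending to one, and these states can label the cells of a fine partition of $\Omega$.

Let $N_T=\int\sup_zP(y\mid z)\,dy$, with a sum in the spiking case. For Gaussian populations, boundedness of $Z$ gives $N_T\le CT^{n/2}$. For spiking populations, $P(y\mid z)$ depends only on the pattern counts. Each vector of counts contributes at most $1$ to the sum, so $N_T\le(T+1)^{|\mathcal A|}$.

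For any observer and any $a>0$,

$$\Pr(|e|\le a)=\int dy\int_{|x-g(y)|\le a}p(x)P(y\mid f(x))\,dx\le Ca^dN_T.$$

Choosing $a$ so that the right side is $1/2$ gives

$$R^*(T)\ge cN_T^{-s/d}\ge cT^{-C}. \tag{16}$$

### S3.2 Three copies of the response

We use two standard hypercontractive inequalities [15, Chapters 10 and 11].

**(H1)** Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. Then $\Pr(Y\in B,Y'\in B)\le\Pr(Y\in B)^{2/(1+\varrho)}$ for every measurable $B$.

**(H2)** Consider a finite product of finite probability spaces, in each of which every outcome has probability at least $\lambda_0$. Let $U_\varrho$ be the averaging operator that independently keeps each coordinate with probability $\varrho$ and otherwise resamples it. If $\nu>2$ and $0\le\varrho\le(\nu-1)^{-1/2}\lambda_0^{1/2-1/\nu}$, then $\|U_\varrho\psi\|_2\le\|\psi\|_{\nu/(\nu-1)}$ for every $\psi$.

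**Lemma 2.** *Fix $\eta\in(0,1]$. There is $\kappa>0$, independent of $T$ and $z$, with the following property. There are variables $y_1,y_2,y_3$, each distributed as a response at time $T$, such that*

$$\Pr(y_i\in B,\,y_j\in B\mid z)\le\Pr(y_1\in B\mid z)^{1+\kappa}\qquad(i\ne j) \tag{17}$$

*for every measurable $B$. A randomized decoder can produce them from a response at time $(1+\eta)T$, except on an event whose probability is exponentially small in $T$, uniformly in $z$.*

*Proof.* In the Gaussian case, form each copy by adding to the response an independent centered Gaussian vector with variance $1/T-1/((1+\eta)T)$ per coordinate. The copies have the required marginals and pairwise correlation $1/(1+\eta)$, so (H1) applies.

In the spiking case, start each copy from the first $\lfloor T\rfloor$ bins. Independently for each copy and each bin, replace the bin with probability $\eta/6$ by a later bin that has not yet been used. With an unlimited supply of later bins, the left side of (17) equals $\|U_{1-\eta/6}\mathbf 1_B\|_2^2$. The bound on $\varrho$ in (H2) tends to $1$ as $\nu\downarrow2$. We may therefore choose $\nu>2$ for which (H2) applies, and this gives (17) with $\kappa=1-2/\nu$.

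The number of later bins needed is binomial with mean at most $\eta T/2$. The probability that it exceeds the available supply, which is at least $\eta T-1$, is exponentially small. ∎

### S3.3 Voting

**Lemma 3.** *Fix $\delta,\varepsilon>0$ and $\eta\in(0,1]$. For all sufficiently large $T$, every observer at time $T$ with $R\le2R^*(T)$ satisfies*

$$R^*((1+\eta)T)\le R\,\big[1-(1-2^{-s})\,G(\delta)+\varepsilon\big]. \tag{18}$$

*Proof.* We construct an observer at time $(1+\eta)T$. Its decoder forms $\hat x_i=g(y_i)$ from the copies in Lemma 2. It reports $\hat x_1$ if $\hat x_1$ lies within $\delta/3$ of $\hat x_2$ or of $\hat x_3$. Otherwise it reports $\hat x_2$. By (16), the exceptional event of Lemma 2 costs $o(R)$, so we may disregard it.

Fix $\varepsilon_0>0$, to be chosen below, and split the stimuli into two classes.

*Stimuli with $r(x)\le\varepsilon_0$.* Keep the state $f(x)$. Call a copy *bad* if $|\hat x_i-x|>\delta/6$. If at most one copy is bad, the new error has size at most $\min(|\hat x_1-x|,\delta/2)$. There are two cases to check:

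- If copy 1 is good, it lies within $\delta/3$ of another good copy and is reported.
- If copy 1 is bad, both other copies are good. Then copy 1 is reported only if it lies within $\delta/2$ of $x$, and otherwise a good copy is reported.

The total contribution of these events is at most

$$\mathbb E\min(|e|,\delta/2)^s\le R\,\big[1-(1-2^{-s})G(\delta)\big].$$

Given $x$, each copy is bad with probability at most $(6/\delta)^sr(x)$. By (17), the event that at least two copies are bad contributes at most

$$3(\operatorname{diam}\Omega)^s\,(6/\delta)^{s(1+\kappa)}\,\varepsilon_0^\kappa\,R.$$

Choose $\varepsilon_0$ so that this is at most $\varepsilon R/2$.

*Stimuli with $r(x)>\varepsilon_0$.* These have total probability at most $R/\varepsilon_0$. The set $\{r\le\sqrt R\}$ has probability at least $1-\sqrt R$. Every small ball of radius $a$ centered in $\Omega$ has probability at least $ca^d$. Hence $\{r\le\sqrt R\}$ has a finite subset that comes within $CR^{1/(2d)}$ of every point of $\Omega$.

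Encode $x$ by $f(x')$, where $x'$ is a nearest point of this subset. The decoder reports either $\hat x_1$ or $\hat x_2$, so the expected loss at $x$ is at most

$$2^s\big(2\sqrt R+|x-x'|^s\big)=o(1).$$

These stimuli therefore contribute $o(R)$ in total.

All the $o(\cdot)$ terms are uniform over observers with $R\le2R^*(T)$. Adding the contributions proves (18). ∎

### S3.4 The exceptional set

The following argument is a version of Struwe's monotonicity trick [16]. Let $F(t)=-\log R^*(\exp t)$. This function is nondecreasing, and (16) gives $F(t)-F(0)\le C(t+1)$. Hence, for $0<a\le1$,

$$\int_0^t\big(F(t'+a)-F(t')\big)\,dt'\le a\big(F(t+a)-F(0)\big)\le Ca(t+1).$$

For $j\ge1$, let $B_j=\{t\ge0:F(t+4^{-j})-F(t)>2^{-j}\}$. By Markov's inequality,

$$|B_j\cap[0,t]|\le C2^{-j}(t+1).$$

Choose $t_j\uparrow\infty$ so that Lemma 3 holds for $\log T\ge t_j$ with $\delta=\varepsilon=2^{-j}$ and $1+\eta=\exp(4^{-j})$. Define

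$$\mathcal E=\Big\{T:\ \log T\in\bigcup_j\big(B_j\cap[t_j,t_{j+1})\big)\Big\}.$$

Beyond $t_i$, the union is contained in $\bigcup_{j\ge i}B_j$, whose upper density is at most $C2^{1-i}$. Since $i$ is arbitrary, $\mathcal E$ has logarithmic density zero.

For near-optimal observers at large $T\notin\mathcal E$, with $\log T\in[t_j,t_{j+1})$, inequality (18) gives

$$(1-2^{-s})\,G(2^{-j})\le1+2^{-j}-\exp(-2^{-j})\,\frac{R^*(T)}{R}.$$

The right side tends to zero. Since $G$ is nonincreasing in its argument, gross errors are negligible.

If (13) holds, we can instead take $T\to\infty$ in (18), followed by $\varepsilon\to0$ and $\eta\to0$. This gives $G(\delta)\to0$ with no exceptions.

### S3.5 Scalar stimuli and range-limited Gaussian neurons

It remains to prove (13) for $d=1$ and $Z=[0,1]^n$. Let $\eta$ be small and put $a=\sqrt{1+\eta}-1$. After rescaling, an observer at time $(1+\eta)T$ is an observer at time $T$ with states in $[0,1+a]^n$. We fit it into $[0,1]^n$ at small cost.

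The range $[0,1+a]$ contains at least $1/(4a)$ disjoint intervals of length $2a$. For each neuron $i$, choose one such interval $I_i$ with $\Pr(f_i(x)\in I_i)\le4a$. Let $E$ be the set of stimuli with $f_i(x)\in I_i$ for some $i$. Then $\Pr(E)\le4na=O(\eta)$.

For $x\notin E$, subtract $a$ from each coordinate $f_i(x)$ that lies above $I_i$. The new states lie in $[0,1]^n$, and each coordinate avoids a gap of width $a$. The decoder adds $a$ back to each response coordinate that lies above the midpoint of its gap. This restores the original response except with probability at most $n\exp(-a^2T/8)$.

We now relabel the stimuli so that $E$ is never used. Let $F_0$ be the distribution function of the prior, and let $F_1$ be that of the prior conditioned on $x\notin E$. Put

$$\Phi=F_1^{-1}\circ F_0,\qquad \Psi=F_0^{-1}\circ F_1,$$

where $F_1^{-1}$ is the quantile function. Since $F_1$ is continuous, $\Psi\circ\Phi=\mathrm{id}$. The variable $\Phi(x)$ has density $p\,\mathbf 1_{E^c}/(1-\Pr(E))$.

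Because $|F_0-F_1|\le\Pr(E)$, we have $|\Psi(x)-x|=O(\eta)$. The Lipschitz function $\Psi$ therefore satisfies, almost everywhere,

$$0\le\Psi'(x)\le\frac{p(x)}{(1-\Pr(E))\,p(\Psi(x))}=1+O(\eta).$$

Relabeling as in Lemma 1, and taking the infimum over the original observer, gives

$$R^*(T)\le(1+O(\eta))\,R^*((1+\eta)T)+C\exp(-a^2T/8).$$

For fixed $\eta$, the last term is $o(R^*(T))$ by (16). Letting $T\to\infty$ and then $\eta\to0$ proves (13). ∎
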